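# Irrational Signal Exponents Buy a Cube Root at Best: Minimax Timing Regret in Prediction-Driven Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner observes $N$ people for $\tau$ periods and recommends a date, before horizon $T$, for spending a preventive budget. A person with failure risk $p$ emits warnings with probability $1-(1-p)^\gamma$. AlHamidi et al. showed that each period reveals two risk moments when $\gamma=1$, and noted that an irrational $\gamma$ reveals order $\tau^2$ moments in total. We determine how far these extra moments can improve the timing decision.

Suppose that $\gamma$ lies in a fixed interval $[1,\Gamma]$, the budget fraction is fixed and at most $1/10$, optimal welfare is at least $1/25$ of the budget, $N\ge\tau\ge2$, and $\tau$ is at most a small multiple of $T$. We prove that minimax relative regret decays exponentially in $\tau D/T$, with exponents that match up to constants. The explicit quantity $D$ depends on $\tau$, on $N$, and on how well fractions approximate $\gamma$.

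With exact observation probabilities, regret vanishes exactly when $\tau\gg T^{1/2}$ for a fixed rational $\gamma$, and exactly when $\tau\gg T^{1/3}$ for every irrational $\gamma$. With finite samples, $\tau\gg T/\log N$ is also necessary. The upper bound is attained by one rule that uses neither the value of $\gamma$ nor the power-law form of the true signal.

## 1 Introduction

An agency that targets preventive help often plans from a pilot much shorter than the program itself. A school district, for example, may record absence flags and dropouts for one term and then choose when to offer tutoring to later cohorts. An early offer relies on few flags. A late offer misses the students who have already left. The best date depends on what happens long after the pilot ends.

AlHamidi, Khanbayov, Serpedin, and Kurban [1] show that such a pilot can leave the date undetermined at every sample size. Their analysis takes warning and failure probabilities to be equal, in which case $\tau$ periods identify the risk moments through degree $2\tau-1$. An appendix observes that this count is special: for an irrational signal exponent, the identified space has dimension $\tau(\tau+3)/2$.

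A dimension count does not say whether decisions improve. The extra moments could be nearly redundant, could require enormous samples, or could be usable only by a planner who knows the exponent exactly. We settle all three questions for power-law signals, up to constants in the exponent of the regret.

> **Key finding.** Under the conditions of Corollary 3 and with exact observation probabilities, $\tau$ periods support horizons of order $\tau^2$ in the canonical model and of order $\tau^3$ at every irrational exponent. No exponent in $[1,\Gamma]$ supports more.

Our contributions are:

1. **A regret floor for every exponent.** For $\gamma\in[1,\Gamma]$, budget fractions at most $1/10$, and prefixes short relative to the horizon, we construct two populations that force regret at least $c\,e^{-C\tau D/T}$, even when $\gamma$ is known.

2. **A matching bound that does not impose the signal model.** If the true warnings follow a power law with $\gamma\in[1,\Gamma]$, then every joint distribution of risk and warning propensity that fits the records has the correct welfare curve to within $Ce^{-c\tau D/T}$.

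3. **The sample cost of extra moments.** Both bounds are uniform in $\gamma$ and in $N\ge\tau$. They describe how an exponent close to a fraction passes from rational to irrational behavior as the sample grows.

## 2 Related work

**Identification and allocation timing.** Shirali, Procaccia, and Abebe [2] introduced the model, including the signal family with $\gamma>1$, and studied timing when the risk distribution is known. The closest work is [1]. It gives the identified span for each $\gamma$, a two-population regret inequality, and exactly verified examples with $\gamma=1$ and $\tau\le4$. It does not give regret rates, or regret bounds for other exponents. We use the same two-population principle and show that suitable pairs attain the optimal exponential rate.

**Extrapolation from moments.** The square-root scale is familiar from approximating $q^T$ by polynomials of lower degree [3]. Newman [4] showed that the sum of the exponents controls how quickly a Müntz polynomial can vary. Our lower bound adapts his use of Blaschke products. Extrapolation by a factor of order $\log N$ is the known limit for predicting unseen species [5], with sharp error exponents in [6]. Brown and Grabovsky [7] found the exact power law for extrapolating a completely monotone function known approximately on an interval. Our $\log N$ regime and Lemma 10 are counterparts of these results. They do not treat a nonlinear timing decision, arithmetic dependence on a signal exponent, or an unknown relation between signals and risk.

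**Polynomials on exponential curves.** Coman and Poletsky [8] showed that the growth of polynomials bounded on the curve $(e^z,e^{\gamma z})$ depends on Diophantine approximation of $\gamma$. The product estimate in our Lemma 8(d) is a version of their Lemma 2.5. Their bounds necessarily deteriorate near fractions. With exact probabilities, our welfare bound is uniform over all irrational $\gamma\in[1,\Gamma]$. The main new step is Lemma 9, which combines two classical tools, spline smoothing and annihilating filters, with a positivity argument.

## 3 Problem Setup

We follow [1, 2], but allow general warning propensities. A *population* $\mathcal Q$ is a distribution of pairs $(q,r)\in[0,1]^2$. Each individual has one fixed pair. In every period, an active individual warns with probability $1-r$ and then, if untreated, fails with probability $p=1-q$. These draws are independent given $(q,r)$, and failure is permanent. A *$\gamma$-population* satisfies $r=q^\gamma$ almost surely.

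The planner treats once, at a date $t\in\{1,\dots,T-1\}$, with a budget covering a fraction $\beta$ of the initial population. The active cohort with $k$ warnings has mass and value

$$
\rho_k=\mathbb E\Big[q^{t-1}\tbinom tk(1-r)^kr^{t-k}\Big],\qquad
v_k=\mathbb E\Big[(q^{t-1}-q^{T-1})\tbinom tk(1-r)^kr^{t-k}\Big].
$$

Cohorts are served in decreasing order of $k$. The treated fractions therefore have the form $\chi=(0,\dots,0,\chi_*,1,\dots,1)$. They satisfy $\chi\cdot\rho=\beta$, unless the active mass is at most $\beta$, in which case all fractions equal one. Welfare is $W^t=\chi\cdot v$, and $W^\star=\max_tW^t$.

A *record* contains an individual's warnings through period $\tau$ and the time of any failure before period $\tau$. A *rule* maps $N$ independent records to a possibly random date $\hat t$. We write $N=\infty$ when the rule receives the exact record law. As in [1], the date is evaluated on a future population with the same distribution, and relative regret is $1-W^{\hat t}/W^\star$.

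Fix $\Gamma\ge1$. Throughout, $\gamma\in[1,\Gamma]$. The positive constants $c,C$ depend only on $\Gamma$ and may change between occurrences. Logarithms are natural, $\|y\|$ is the distance from $y$ to the nearest integer, and $A\gg B$ means $A/B\to\infty$.

## 4 Signals and the Limits of Allocation Timing

All proofs are in the appendices.

### 4.1 How many moments are usable.

Put $\ell_b=\log(1/\|b\gamma\|)$. Define the *effective number of moments*

$$
D=\min\left\{\tau^2,\ \ \log N,\ \ \min_{1\le b\le\tau}b\tau\Big(1+\frac{\log N}{\ell_b}\Big)\right\}. \tag{1}
$$

The ratio is zero when $\ell_b=\infty$, even if $N=\infty$.

Each term reflects one obstruction. The records involve only $O(\tau^2)$ moments $\mathbb E[q^{j+\gamma m}]$. Sampling noise leaves only $O(\log N)$ of them usable. Finally, if $\gamma$ is near a fraction with denominator $b$, the exponents $j+\gamma m$ fall into $O(b\tau)$ tight clusters. Resolving one more moment in each cluster costs order $\ell_b$ in log sample size.

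### 4.2 What no rule can achieve.

**Theorem 1 (Regret floor).** *Let $0<\beta\le1/10$, $2\le\tau\le T/(2400\Gamma^2)$, and $\tau\le N\le\infty$. There are two $\gamma$-populations, each with $W^\star\ge\beta/25$, such that every rule has expected relative regret at least*

$$
c\exp(-C\tau D/T)
$$

*under one of them. If $N=\infty$, their record laws are identical.*

The construction balances date 1 against the best intermediate date. It then breaks the tie in opposite directions with a perturbation that the records cannot detect.

### 4.3 What the records determine without a signal model.

We use two kinds of *test event*, both determined by the record:

- The individual is active at date $j+1$ and had no warning in the first $m$ periods, where $0\le m\le j<\tau$. This has probability $\mathbb E[q^jr^m]$.
- The individual is active at date $t\le\tau$ with at least $k$ warnings, where $0\le k\le t$.

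There are at most $2\tau^2$ test events when $\tau\ge2$. The *fitting rule* selects any population on $[0,1]^2$ whose test probabilities are within $N^{-1/4}$ of the observed frequencies. It recommends that population's earliest optimal date, or date 1 if no population fits.

**Theorem 2 (Welfare recovery).** *Let $0<\beta\le1$, $2\le\tau<T$, and $\tau\le N\le\infty$. Let $\mathcal P$ be a $\gamma$-population. If $\mathcal Q$ is any population whose test probabilities are within $2N^{-1/4}$ of those of $\mathcal P$, then*

$$
\max_t|W^t(\mathcal Q)-W^t(\mathcal P)|\le C\exp(-c\tau D/T).
$$

*Under $\mathcal P$, the fitting rule satisfies $\mathbb E[W^\star-W^{\hat t}]\le C\exp(-c\tau D/T)$.*

The competitor $\mathcal Q$ need not have power-law warnings, and its warning propensity need not even be a function of risk.

For a fraction $\gamma=b'/b$, a long enough prefix verifies the signal model through the identity $\mathbb E[q^{2b}(r^b-q^{b'})^2]=0$. For irrational $\gamma$, no nonzero polynomial vanishes on the curve $r=q^\gamma$. We instead construct polynomials $G_s$ that behave on this curve almost like exponentials in $s$. They nearly satisfy $(G_s')^2=G_sG_s''$. The mean square of the defect is observable, so the relation transfers to $\mathcal Q$.

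### 4.4 Consequences for observation length.

Let $\mathcal R$ be the minimax expected relative regret over $\gamma$-populations with $W^\star\ge\beta/25$, for rules that know $\gamma$. The welfare restriction serves only to convert absolute loss into relative regret.

**Corollary 3 (Minimax rate).** *Under the conditions of Theorem 1,*

$$
c\exp(-C\tau D/T)\le\mathcal R\le\frac C\beta\exp(-c\tau D/T),
$$

*and the fitting rule achieves the upper bound. Along any sequence satisfying these conditions with $\beta$ and $\Gamma$ fixed, $\mathcal R\to0$ if and only if $\tau D/T\to\infty$. In particular, the thresholds in Table 1 hold.*

**Table 1. How long must the planner observe?** An irrational number is called *typical* if $\|b\gamma\|\ge e^{-b^2}$ for all large $b$. This includes almost every number and every algebraic irrational.

| Exponent | Sample | $D$ | $\mathcal R\to0$ exactly when |
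|---|---|---|---|
| Integer | any $N$ | $\min\{\tau,\log N\}$ | $\tau\gg\max\{T^{1/2},\,T/\log N\}$ |
| Reduced denominator $b$ | $N=\infty$ | $\tau\min\{\tau,b\}$ | $\tau\gg\max\{T^{1/3},\,(T/b)^{1/2}\}$ |
| Any irrational | $N=\infty$ | $\tau^2$ | $\tau\gg T^{1/3}$ |
| Fixed typical irrational | any $N$ | $\min\{\tau^2,\log N\}$ for large $\tau$ | $\tau\gg\max\{T^{1/3},\,T/\log N\}$ |

Take $N=\infty$, $\tau=\lfloor T^{2/5}\rfloor$, and $T$ large. Regret stays above a positive constant at $\gamma=1$. At every irrational exponent, however close to 1, it is at most $(C/\beta)\exp(-cT^{1/5})$.

Finite samples smooth this discontinuity. Suppose $\gamma=1+\varepsilon$ with $0<\varepsilon\le e^{-2\tau}$, and $N=\varepsilon^{-k}$ with $1\le k\le\tau-1$. Then $D=(k+1)\tau$, so each further factor $1/\varepsilon$ in sample size adds one effective moment per period. When $N\le e^\tau$, every exponent has $D=\log N$, and irrationality gives no advantage in rate.

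## 5 Conclusion

Within the power-law family and under the conditions of Corollary 3, the extra moments noted in [1] can shorten the required observation from a square root of the horizon to a cube root, and no further. The gain requires $\log N$ to be large relative to $\tau$. It does not require prior knowledge of the signal model.

The constants are not optimized, and the bounds give no numerical guidance at the horizons $T\le20$ studied in [1]. We assume fixed individual propensities and conditionally independent draws. We do not analyze the fitting rule's running time, or true signals outside the power-law family.

## A Welfare and Laplace transforms

Write $x=-\log q$, and define

$$
\Theta_{t,k,L}(\mathcal Q)=\mathbb E_{\mathcal Q}\big[q^L\Pr\{\mathrm{Bin}(t,1-r)\ge k\}\big],\qquad
\Omega_L=\{z:\operatorname{Re}z\ge L/2,\ |z|\le6\Gamma L\}.
$$

For $\lambda>0$ and $\operatorname{Re}z\ge0$, we will use the identity

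$$
\Big|\frac{z-\lambda}{z+\lambda}\Big|^2=1-\frac{4\lambda\operatorname{Re}z}{|z+\lambda|^2}. \tag{2}
$$

**Lemma 4 (Welfare stability).** *Suppose two populations have values of $\Theta_{t,k,L}$ within $\delta$ of each other, for all $k$ and both $L\in\{t-1,T-1\}$. Then their date-$t$ welfares differ by at most $3\delta$.*

**Proof.** Use primes for the second population. Treatment vectors are totally ordered, so we may assume $\chi\ge\chi'$. The vector $\chi$ is a convex combination of indicators of sets $\{k\ge k_0\}$. Hence $|\chi\cdot(\rho-\rho')|\le\delta$ and $|\chi\cdot(v-v')|\le2\delta$.

If $\chi\ne\chi'$, then $\chi'$ is not all ones, so $\chi'\cdot\rho'=\beta\ge\chi\cdot\rho$. Since $0\le v'\le\rho'$,

$$
0\le(\chi-\chi')\cdot v'\le(\chi-\chi')\cdot\rho'\le\chi\cdot(\rho'-\rho)\le\delta .
$$

The welfare difference is $\chi\cdot(v-v')+(\chi-\chi')\cdot v'$. ∎

**Lemma 5 (Warning kernels).** *Let $\mu$ be a finite signed measure on $[0,\infty)$, with $F(z)=\int e^{-zx}d\mu$. Let $L\ge1$, $1\le t\le L+1$, and $A\subseteq\{0,1\}^t$. Let $g_A(x)$ be the probability that $t$ independent $\mathrm{Bernoulli}(1-e^{-\gamma x})$ draws form a word in $A$. Then*

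$$
\Big|\int e^{-Lx}g_A(x)\,d\mu\Big|\le5\Gamma\sup_{\Omega_L}|F|.
$$

**Proof.** With $|o|$ denoting the number of ones in $o$, expand

$$
e^{\gamma tx}g_A(x)=\sum_{o\in A}(e^{\gamma x}-1)^{|o|}=\sum_{k\ge0}g_kx^k .
$$

Each summand has nonnegative Taylor coefficients, and the sum over all words is $e^{\gamma tx}$. Thus $0\le g_k\le(\gamma t)^k/k!$. By dominated convergence, the integral equals $\sum_k(-1)^kg_kF^{(k)}(L+\gamma t)$.

The disc with center $L+\gamma t$ and radius $L/2+\gamma t$ lies in $\Omega_L$, because $t\le2L$. Cauchy's estimate bounds the sum by $\sup_{\Omega_L}|F|$ times

$$
\sum_{k\ge0}\Big(\frac{\gamma t}{L/2+\gamma t}\Big)^k=1+\frac{2\gamma t}{L}\le5\Gamma. \qquad ∎
$$

## B The regret floor

### B.1 A perturbation with prescribed zeros

For a nonempty finite multiset $Z\subset(0,\infty)$ with sum $S$, put

$$
F(z)=\frac{Sz^2}{(z+S)^3}\prod_{\lambda\in Z}\frac{z-\lambda}{z+\lambda}. \tag{3}
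$$

Every factor has modulus at most one when $\operatorname{Re}z\ge0$.

**Lemma 6 (Bounded mass).** *$F$ is the Laplace transform of a real function $f$ on $[0,\infty)$ with $\int f=0$ and $\int|f|\le6$.*

**Proof.** Partial fractions give a real, exponentially decaying $f$, and $\int f=F(0)=0$. Rescaling preserves $\int|f|$, so take $S=1$.

On $z=iy$, the product has modulus one, and its derivative has modulus at most $\sum_\lambda2\lambda/(\lambda^2+y^2)\le2/y^2$. The derivative of $z^2/(z+1)^3$ is $z(2-z)/(z+1)^4$. Consequently,

$$
|F(iy)|\le(1+y^2)^{-1/2},\qquad|F'(iy)|\le4(1+y^2)^{-1/2}.
$$

Plancherel's identity gives $\int(1+x^2)f^2\le17/2$. Cauchy–Schwarz then gives $\int|f|\le\sqrt{17\pi/2}<6$. ∎

**Lemma 7 (Indistinguishability).** *Let $2\le\tau\le N\le\infty$. There is a multiset $Z_0\subset(0,3\Gamma\tau]$ with sum at most $C\tau D$ that has the following property. If $Z\supseteq Z_0$, and the laws of $x$ in two $\gamma$-populations differ by $\epsilon f(x)\,dx$ with $|\epsilon|\le1$, then their single-record laws are within total variation $1/(2N)$.*

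**Proof.** Given $(q,r)$, failure in period $s<\tau$ with warning word $o$ has probability

$$
(q^{s-1}-q^s)(1-r)^{|o|}r^{s-|o|}.
$$

Being active at $\tau$ with word $o$ has probability $q^{\tau-1}(1-r)^{|o|}r^{\tau-|o|}$. The absolute coefficients of all these polynomials sum to less than $2\cdot3^\tau$. Therefore

$$
\mathrm{TV}\le3^\tau\max_{\Lambda}|F|,\qquad\Lambda=\{j+\gamma m:0\le j<\tau,\ 0\le m\le\tau\}. \tag{4}
$$

We choose $Z_0$ according to a term attaining the minimum in (1).

*Case 1: $D=\tau^2$.* Take $Z_0=\Lambda\setminus\{0\}$. Its sum is at most $4\Gamma\tau^3$, and $F$ vanishes on $\Lambda$.

*Case 2: $D=b\tau(1+\log N/\ell_b)$.* Take $k$ copies of every multiple of $1/b$ in $(0,3\Gamma\tau]$. Their sum is at most $9\Gamma^2kb\tau^2$.

If $\ell_b=\infty$, then $k=1$ makes $F$ vanish on $\Lambda$. Otherwise $N$ is finite and $\tau\le D\le\log N$. Take $k=\lceil4\log N/\ell_b\rceil$, and let $b'$ be an integer nearest to $b\gamma$. For nonzero $\lambda=j+\gamma m\in\Lambda$, the point $\lambda'=j+mb'/b$ belongs to $Z_0$, and

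$$
\frac{|\lambda-\lambda'|}{\lambda+\lambda'}\le\frac{m\,e^{-\ell_b}}{b\lambda}\le e^{-\ell_b}.
$$

Thus (4) is at most $3^\tau N^{-4}\le1/(2N)$. In both subcases $kb\tau\le4D$.

*Case 3: $D=\log N$.* Take $k$ copies of every power of two in $[1,\tau]$. Their sum is at most $2k\tau$. For $1\le L<\tau$, one such power lies in $(L/2,L]$. By (2), $|F|\le e^{-k/(98\Gamma^2)}$ on $\Omega_L$.

The conditional probability of any set of records is a signed sum of at most $2\tau$ functions $e^{-Lx}g_A(x)$, with $L<\tau$ and word length at most $L+1$. Lemma 5 covers $L\ge1$. When $L=0$, the function is $0$, $1$, $r$, or $1-r$, so its integral against $f$ has modulus at most $|F(\gamma)|$, and $\gamma\in\Omega_1$. Hence

$$
\mathrm{TV}\le10\Gamma\tau e^{-k/(98\Gamma^2)}.
$$

Since $2\le\tau\le N$, a choice $k=\lceil C\log N\rceil$ suffices. ∎

### B.2 Proof of Theorem 1

**Populations.** Put $\eta=1/(200\Gamma)$, and let $I$ be the set of dates in $[\eta T,(1-\eta)T]$. The assumptions give $3\Gamma\tau\le\eta T/4$ and $\eta T\ge24$. Form $Z$ from $Z_0$ by adding $\gamma$ and then copies of 1 until $S\ge2400\Gamma^3T$. Then

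$$
\max Z\le\eta T/4,\qquad S\le C(T+\tau D).
$$

Let $f_+$ and $f_-$ be the positive and negative parts of $f$. They have equal mass, at most 3. Put $\theta=\beta/4$ and $x_0=(\log8)/T$. For $\alpha\in[0,2\theta]$, define $\gamma$-populations $\mathcal P^\pm_\alpha$ whose law of $x$ is

$$
\alpha\,\delta_\infty+\theta\,\delta_{x_0}+\frac\theta{300}f_\pm(x)\,dx+(\text{remaining mass})\,\delta_0 .
$$

Here $x=\infty$ means $p=1$, and $x=0$ means $p=0$.

The mass with positive risk is at most $3.01\theta<\beta$. At every date, all warned active individuals are therefore treated, together with a fraction $\chi_0\le\beta/(1-\beta)\le1/9$ of the unwarned.

**Balancing the dates.** The atom $x_0$ contributes

$$
\theta\big(e^{-(t-1)x_0}-e^{-(T-1)x_0}\big)\big(1-(1-\chi_0)e^{-\gamma tx_0}\big)
$$

to $W^t$. We bound this in three ranges:

- At $t=\lceil T/3\rceil\in I$, it is at least $\theta(\frac12-\frac17)\frac12>0.17\theta$.
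- For $t<\eta T$, it is at most $\theta(\chi_0+\gamma tx_0)<0.13\theta$.
- For $t>(1-\eta)T$, it is at most $\theta(T-t)x_0<0.13\theta$.

The density contributes at most $0.01\theta$. The atom at infinity contributes $\alpha$ at date 1 and nothing later. Under either sign,

$$
0.17\theta\le\max_{t\in I}W^t\le1.01\theta,\qquad
\alpha\le W^1\le\alpha+0.14\theta,\qquad
W^t\le0.14\theta\quad(t\notin I\cup\{1\}). \tag{5}
$$

In particular, $W^\star\ge\beta/25$.

Write $M(\lambda)=\mathbb E[q^\lambda]\in[0.9,1]$, with $M(0)=1$, and put $z_t=T-1+\gamma t$. The total value of active individuals is $M(t-1)-M(T-1)$. The untreated active mass is $M(t-1)-\beta$. All of it is unwarned, with mean benefit $1-M(z_t)/M(t-1+\gamma t)$. Subtraction gives

$$
W^t=\beta-M(T-1)+\Psi\big(M(t-1),\,M(t-1+\gamma t),\,M(z_t)\big), \tag{6}
$$

where $\Psi(y_1,y_2,y_3)=(y_1-\beta)y_3/y_2$.

Let $\Delta^\pm(\alpha)=\max_{t\in I}W^t(\mathcal P_\alpha^\pm)-W^1(\mathcal P_\alpha^\pm)$. These functions are continuous by (6). By (5), both are positive at $0$ and negative at $2\theta$. Fix $\alpha$ such that $\Delta^++\Delta^-=0$.

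**Separating the decisions.** On $[0.9,1]^3$,

$$
\partial_1\Psi\ge0,\qquad\partial_2\Psi\ge-\tfrac54,\qquad\tfrac45\le\partial_3\Psi\le\tfrac54 .
$$

We have $M^+-M^-=\theta F/300$ and $F(0)=F(\gamma)=0$. For $t\in I$, the points $t-1$, $t-1+\gamma t$, $z_t$, and $z_1$ lie in $[\eta T/2,2\Gamma T]$, where $F>0$. The term $M(T-1)$ in (6) cancels within each $\Delta^\pm$. Hence

$$
\Delta^+-\Delta^-\ge\frac\theta{300}\min_{t\in I}\Big\{\tfrac45F(z_t)-\tfrac54F(t-1+\gamma t)-\tfrac54F(z_1)\Big\}. \tag{7}
$$

On this interval $z<2S$, so the first factor in (3) is increasing. Therefore

$$
(\log F)'(z)\ge\sum_{\lambda\in Z}\frac{2\lambda}{z^2-\lambda^2}\ge\frac S{2\Gamma^2T^2}.
$$

The point $z_t$ exceeds both other arguments in (7) by at least $\eta T/2$. Thus $F(z_t)$ is at least $e^3>20$ times each of the other two values. Since $z_t\ge T$, the minimum in (7) is at least $F(T)/2$. It follows that

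$$
\Delta^+=-\Delta^-\ge g:=\theta F(T)/1200 .
$$

Using $(T-\lambda)/(T+\lambda)\ge e^{-4\lambda/T}$ for $\lambda\le T/2$, we also have

$$
F(T)\ge\frac{T^2}{8S^2}e^{-4S/T}\ge\frac18e^{-6S/T}\ge c\,e^{-C\tau D/T}.
$$

**Regret.** Under $\mathcal P^+_\alpha$, every date outside $I$ loses at least $g$: date 1 loses at least $\Delta^+$, and the others lose at least $0.03\theta\ge g$. Under $\mathcal P^-_\alpha$, every date in $I$ loses at least $g$.

By Lemma 7, the two sample laws are within total variation $1/2$. If $N=\infty$, the rule receives identical inputs. In either case,

$$
\Pr\nolimits_+(\hat t\notin I)+\Pr\nolimits_-(\hat t\in I)\ge\tfrac12 .
$$

One expected loss is therefore at least $g/4$. Since $W^\star\le\beta$, the corresponding relative regret is at least $F(T)/19200$. ∎

## C Welfare recovery

Let $\mathcal P$ and $\mathcal Q$ be as in Theorem 2. Put

$$
\kappa=\frac{10^{-4}}\Gamma,\quad n=\lfloor\kappa D\rfloor,\quad a=\frac\tau{13},\quad h=\frac an,\quad K=\Big\lceil\frac1h\Big\rceil-1,\quad J=\Big\lfloor\frac a{24\Gamma}\Big\rfloor .
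$$

Welfare lies in $[0,1]$, so we may assume that $\tau D/T$ exceeds a large constant depending on $\Gamma$. Because $\tau<T$ and $D\le\tau^2$, both $n$ and $\tau$ are then large, and

$$
n\ge\frac{\kappa D}2,\qquad K\le\frac{13\kappa D}\tau,\qquad K\le\min\Big\{J,\frac n{200}\Big\},\qquad\frac2h\le n,\qquad\frac TJ\le Cn. \tag{8}
$$

For a polynomial, $\|\cdot\|_1$ denotes the sum of its absolute coefficients.

### C.1 A filter with uniform bounds

With $\omega=e^{2\pi i\gamma}$, define the real polynomial

$$
\psi(u)=\prod_{k=1}^K\frac{(1-u\omega^k)(1-u\omega^{-k})}{|1-\omega^k|^2}.
$$

**Lemma 8 (Filter).** *The denominators are nonzero, and:*

*(a) $\psi(1)=1$, and $\psi(\omega^k)=0$ for $0<|k|\le K$;*

*(b) $\psi(u)\ge4^{-K}$ for $u\ge0$;*

*(c) $|\psi(\omega^k)|\le(11|k|/(K+1))^{2K}$ for $|k|>K$;*

*(d) $\|\psi\|_1\le N^{78\kappa}$ if $N<\infty$.*

**Proof.** The case $K=0$ is immediate. Otherwise, call $k\in\{1,\dots,K\}$ *resonant* if $\|k\gamma\|<1/(2K)$. Suppose resonant integers exist, and let $b$ be the least. Since $b\le K\le\tau$, equations (1) and (8) give

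$$
K\le13\kappa b\Big(1+\frac{\log N}{\ell_b}\Big)\le\frac K2+13\kappa b\,\frac{\log N}{\ell_b}.
$$

Thus $\ell_b<\infty$ and $(K/b)\ell_b\le26\kappa\log N$.

Let $k$ be resonant, and let $k',b'$ be the integers nearest to $k\gamma,b\gamma$. Then $|kb'-bk'|\le k\|b\gamma\|+b\|k\gamma\|<1$, so $k'/k=b'/b$. The fraction $b'/b$ is reduced by minimality of $b$. Hence $b$ divides $k$, and $\|k\gamma\|=(k/b)\|b\gamma\|\ge\|b\gamma\|>0$. This shows that no denominator vanishes, and (a) follows.

The $k$th factor has coefficient norm at most $4/|1-\omega^k|^2\le(2\|k\gamma\|)^{-2}$. Therefore

$$
\log\|\psi\|_1\le2K\log K+2(K/b)\ell_b,
$$

with the last term absent if there is no resonance. Since $K\log K\le K\tau\le13\kappa\log N$, this proves (d).

For $|\zeta|=1$ and $u\ge0$, we have $|1-u\zeta|\ge|1-u|$. Hence $|1-\zeta|\le|1-u\zeta|+|1-u|\le2|1-u\zeta|$, which proves (b).

For (c), take $k>K$; negative $k$ follows by conjugation. The Gaussian binomial coefficient

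$$
\binom mK_{\!\omega}=\prod_{l=1}^K\frac{1-\omega^{m-K+l}}{1-\omega^l}\qquad(m\ge K)
$$

is a polynomial in $\omega$ with nonnegative coefficients summing to $\binom mK$. Thus

$$
|\psi(\omega^k)|=\left|\binom{k+K}K_{\!\omega}\binom{k-1}K_{\!\omega}\right|\le\Big(\frac{2ek}K\Big)^{2K}\le\Big(\frac{11k}{K+1}\Big)^{2K}.\qquad ∎
$$

### C.2 Recovering the signal relation

Let $w$ be the density of a sum of $n$ independent uniform variables on $[0,h]$. It is supported on $[0,a]$, is $n-2$ times continuously differentiable, and has Laplace transform

$$
\hat w(z)=\Big(\frac{1-e^{-hz}}{hz}\Big)^n.
$$

It satisfies $\int|w^{(l)}|\le(2/h)^l$ for $l\le3$, and $e^{-ax}\le\hat w(x)\le1$ for $x\ge0$.

For $q>0$, put $u=r/q^\gamma$. Under $\mathcal P$ we have $u=1$. Expectations involving $x$ or $u$ below are restricted to $q>0$.

**Lemma 9 (Calibration).** *Let $\phi$ be any of the polynomials $\psi$, $\psi(1-\psi)^2$, and $\psi\cdot(1-u^J)^2$. For $s\in[a,2a]$,*

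$$
\Big|\mathbb E_{\mathcal Q}[e^{-sx}\hat w(x)\phi(u)]-\phi(1)\,\mathbb E_{\mathcal P}[e^{-sx}\hat w(x)]\Big|\le Ce^{-n/2}.
$$

**Proof.** *Observable polynomials.* Write $\phi(u)=\sum_m\phi_mu^m$. Its degree is at most $6J\le a/(4\Gamma)$, and $\|\phi\|_1\le4\|\psi\|_1^3$. For $s\in[a-1,2a]$, define

$$
G_s(q,r)=\sum_m\sum_{j\in\mathbb Z}\phi_m\,w(j+\gamma m-s)\,q^jr^m .
$$

Primes on $G$ denote derivatives in $s$. Every monomial of $G_s$, $G_s'$, and $G_s''$ has $m\le a/2\le j\le3a$. These polynomials therefore vanish at $q=0$.

The inequality $\sum_j|g(j+y)|\le\int|g|+\int|g'|$, applied to $g=w,w',w''$, bounds their coefficient norms by $8n^3\|\psi\|_1^3$.

A product $\Pi$ of at most four of these polynomials contains only monomials with $m\le j\le12a<\tau$. The means of such monomials are test probabilities. Lemma 8(d) and $n\le\kappa\log N$ give

$$
|\mathbb E_{\mathcal Q}\Pi-\mathbb E_{\mathcal P}\Pi|\le2N^{-1/4}(8n^3)^4N^{936\kappa}\le Ce^{-2n}. \tag{9}
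$$

If $N=\infty$, the left side is zero.

*Fourier expansion.* Fix $(q,r)$ with $q>0$. The expression

$$
e^{sx}G_s=\sum_m\phi_mu^m\sum_jw(j+\gamma m-s)\,e^{-(j+\gamma m-s)x}
$$

defines a 1-periodic function of real $s$. Its integral against $e^{2\pi iks}$ over one period is $\phi(u\omega^k)\hat w(z_k)$, where now $z_k=x+2\pi ik$. Hence

$$
G_s=\sum_{k\in\mathbb Z}\phi(u\omega^k)\,\hat w(z_k)\,e^{-sz_k}. \tag{10}
$$

The series can be differentiated twice, since $\hat w(z_k)=O(|k|^{-n})$.

*Behavior under $\mathcal P$.* When $u=1$, the terms with $0<|k|\le K$ vanish. For $|k|>K$, put $y=|k|/(K+1)\ge1$. Lemma 8(c) gives $|\phi(\omega^k)|\le4(11y)^{6K}$. Also $h|z_k|/2\ge\pi y$, so

$$
|z_k^l\hat w(z_k)|\le(2/h)^l(\pi y)^{l-n}\le n^2(\pi y)^{2-n}\qquad(l=0,1,2).
$$

Because $K\le n/200$ and $\sum_{|k|>K}y^{-2}\le4(K+1)$, these terms total at most $Cn^311^{6K}\pi^{-n}\le Ce^{-n}$. Uniformly in $x$,

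$$
G_s^{(l)}=(-x)^le^{-sx}\hat w(x)\phi(1)+O(e^{-n})\qquad(u=1,\ l=0,1,2). \tag{11}
$$

The main terms have modulus at most one, and they cancel in

$$
V_s=(G_s')^2-G_sG_s''.
$$

Thus $|V_s|\le Ce^{-n}$ almost surely under $\mathcal P$. Applying (9) to the terms of $V_s^2$ gives $\mathbb E_{\mathcal Q}V_s^2\le Ce^{-2n}$. Consequently,

$$
\mathbb E_{\mathcal Q}|V_s|\le Ce^{-n}\qquad(a-1\le s\le2a). \tag{12}
$$

*Behavior under $\mathcal Q$.* Fix $s\in[a,2a]$ and any $(q,r)$ with $q>0$. By (10), the real function $H(\sigma)=e^{(\sigma-s)x}G_\sigma$ is 1-periodic, with mean $e^{-sx}\hat w(x)\phi(u)$. Direct differentiation gives

$$
(H')^2-HH''=e^{2(\sigma-s)x}V_\sigma .
$$

Integrate over $[s-1,s]$, where the exponential is at most one. Periodicity gives $-\int HH''=\int(H')^2$. Therefore

$$
\big|G_s-e^{-sx}\hat w(x)\phi(u)\big|^2\le\int_{s-1}^s(H')^2\,d\sigma\le\frac12\int_{s-1}^s|V_\sigma|\,d\sigma .
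$$

By (12) and Cauchy–Schwarz, $\mathbb E_{\mathcal Q}G_s$ is within $Ce^{-n/2}$ of $\mathbb E_{\mathcal Q}[e^{-sx}\hat w(x)\phi(u)]$. To finish, apply (9) with $\Pi=G_s$ and (11) with $l=0$. ∎

Let $\mu$ be the law of $x$ under $\mathcal Q$ minus its law under $\mathcal P$, restricted to $[0,\infty)$. Put

$$
F(z)=\int e^{-zx}d\mu,\qquad\Phi(z)=\int e^{-zx}\hat w(x)\,d\mu .
$$

The last two choices of $\phi$ in Lemma 9 vanish at 1. Lemma 8(b) and Cauchy–Schwarz therefore give, for $s\in[a,2a]$,

$$
\mathbb E_{\mathcal Q}\Big[e^{-sx}\hat w(x)\big(|1-\psi(u)|+|1-u^J|\big)\Big]\le C2^Ke^{-n/4}\le Ce^{-n/5}.
$$

Combine the bound on $|1-\psi|$ with the choice $\phi=\psi$. For the bound on $|1-u^J|$, take $s=a$ and use $\hat w(x)\ge e^{-ax}$. Since $n$ is large, we obtain

$$
\sup_{[a,2a]}|\Phi|\le e^{-n/6},\qquad\mathbb E_{\mathcal Q}\big[q^{2a}|1-u^J|\big]\le e^{-n/6}. \tag{13}
$$

### C.3 Extrapolation to the horizon

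**Lemma 10 (Extrapolation).** *For $\tau\le L<T$, we have $\sup_{\Omega_L}|F|\le Ce^{-c\tau D/T}$.*

**Proof.** We use the classical two-constants argument. The function

$$
U(z)=\frac1a\int_a^{2a}\log\Big|\frac{z+\lambda}{z-\lambda}\Big|\,d\lambda
$$

is bounded and continuous on the closed right half-plane. It is harmonic off $[a,2a]$, zero on the imaginary axis, and at most $1+\log8<4$ on $[a,2a]$. By (2),

$$
U(z)\ge\frac{2a\operatorname{Re}z}{(|z|+2a)^2}.
$$

Since $|\Phi|\le2$, the function $\log|\Phi/2|+nU/24$ is subharmonic and bounded above on the half-plane with $[a,2a]$ removed. By (13), it is nonpositive on the finite boundary. The Phragmén–Lindelöf principle gives

$$
|\Phi(z)|\le2\exp\Big(-\frac{na\operatorname{Re}z}{12(|z|+2a)^2}\Big). \tag{14}
$$

It remains to remove the weight $\hat w$. Let $\xi_1,\dots,\xi_n$ be independent standard logistic variables, so that $\mathbb Ee^{iy\xi_1}=\pi y/\sinh(\pi y)$ and $\mathbb Ee^{\xi_1/2}=\pi/2$. Put $\Xi=\frac h{2\pi}\sum_l\xi_l$. Then

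$$
\hat w(x)\,e^{ax/2}\,\mathbb Ee^{ix\Xi}=1,\qquad\Pr(|\Xi|>a)\le2(\pi/2)^ne^{-\pi n}\le2e^{-n}.
$$

By Fubini's theorem, $F(z)=\mathbb E\,\Phi(z')$ for $z\in\Omega_L$, where $z'=z-a/2-i\Xi$.

When $|\Xi|\le a$, we have $\operatorname{Re}z'\ge L/4$ and $|z'|+2a\le7\Gamma L$. Equation (14) now gives $|F(z)|\le2e^{-cn\tau/L}+4e^{-n}$. The claim follows from (8) and $\tau\le L<T$. ∎

### C.4 Proof of Theorem 2

By Lemma 4, it suffices to compare $\Theta_{t,k,L}$ under the two populations for $L\in\{t-1,T-1\}$.

If $L<\tau$, then $L=t-1$, and this is a test probability. The difference is at most $2N^{-1/4}\le2e^{-D/4}$.

If $L\ge\tau$, replace $r$ by $q^\gamma$ under $\mathcal Q$. Coupling the warnings shows that the binomial tail changes by at most

$$
\min\{1,T|1-u|\}\le\frac TJ\min\{1,J|1-u|\}\le\frac{2T}J|1-u^J|.
$$

The last step uses $u^J-1\ge J(u-1)$ for $u\ge1$, and $1-u^J\ge1-e^{-J(1-u)}$ for $u\le1$. Since $q^L\le q^{2a}$, equations (8) and (13) bound the resulting change in $\Theta_{t,k,L}(\mathcal Q)$ by $Cne^{-n/6}$.

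After this replacement, both populations are $\gamma$-populations. Lemmas 5 and 10 bound the remaining difference by $Ce^{-c\tau D/T}$. This proves the welfare bound.

For the fitting rule with finite $N$, apply Hoeffding's inequality to each test event. The population $\mathcal P$ fails to fit with probability at most

$$
4\tau^2e^{-2\sqrt N}\le C/N\le Ce^{-D},
$$

where we used $N\ge\tau$. For $N=\infty$, it always fits.

Whenever $\mathcal P$ fits, the selected $\mathcal Q$ is within $2N^{-1/4}$ of $\mathcal P$ on all test events. Its optimal date then loses at most $2\max_t|W^t(\mathcal Q)-W^t(\mathcal P)|$. Otherwise the loss is at most one. ∎

### C.5 Proof of Corollary 3

Theorem 1 gives the lower bound. Dividing the expected loss in Theorem 2 by $W^\star\ge\beta/25$ gives the upper bound.

The first three rows of Table 1 follow directly from (1). For a fixed typical irrational and all large $\tau$, we have $\ell_b\le b\tau$ for every $b\le\tau$. The third term in (1) is then at least $\log N$, which gives the last row. Almost every number is typical by the Borel–Cantelli lemma, and every algebraic irrational is typical by Liouville's inequality. ∎
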